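# Estimating Free Energy Differences at a Cost Linear in the Dissipated Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of trajectories needed to extract a free energy difference $\Delta F$ from the work fluctuation theorem grows exponentially with dissipation. We prove that linear growth suffices for overdamped systems that end near equilibrium, even when the potential is unknown and the driving is arbitrarily fast. In any dimension, $N$ trajectories determine $\Delta F$ to within about $\sqrt{2W^{\rm diss}/N}+4p/N$, where $W^{\rm diss}$ is the dissipated work and $p$ is the logarithm of the number of candidate models. The first term is optimal, including its constant, and the second cannot be dropped in two or more dimensions. For a single coordinate no model is needed, and the roughness of the landscape enters only through logarithms. For pure relaxation along one coordinate, two trajectories already give an exactly unbiased estimate of the landscape, and we find the smallest possible variance for every $N\ge2$. A fluctuation inequality supplies upper confidence bounds that remain valid with hidden degrees of freedom.

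*Introduction—*When a system is driven from equilibrium state $A$ toward state $B$, the work $W$ obeys Jarzynski's equality [1],

$$\langle e^{-W}\rangle=e^{-\Delta F},\tag{1}$$

with energies in units of $k_BT$. Rare realizations dominate this average. The number $N$ of trajectories that it requires is exponential in the work dissipated by the reverse process [2,3]. Polynomial guarantees are known when one is free to slow the process down [4], but they do not help with strongly irreversible data.

Lee and Jarzynski [5] showed that convergence can be improved after the data are taken, by applying the escorting fields of Ref. [6] virtually. Their work-like quantities require the potential, which in an experiment is the unknown. They also do not bound the number of trajectories needed to learn a good escort. They close by asking whether the method can be carried over to experiments that resolve one or a few coordinates.

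Here we answer this question and determine the cost. The error that can be achieved has the form

$$\sqrt{2W^{\rm diss}/N}\;+\;\text{const}\cdot p/N ,\tag{2}$$

where $p$ measures the complexity of the model being fitted. The first term is the error of the mean work in linear response [7]. We show that it remains attainable arbitrarily far from equilibrium (Theorem 2), and that both terms are necessary (Theorem 3 and the harmonic model). For a single coordinate the second term can be removed, up to logarithms, without any model (Theorem 4). For pure relaxation along that coordinate the problem has an exact solution (Theorem 5).

The closest earlier work is that of Otsubo et al. [8], who gave a variational formula for time-dependent entropy production, and of Manikandan and Volpe [9], who subtract such an estimate from the mean work and demonstrate the result numerically. The strategy is theirs. To our knowledge, no finite-$N$ guarantee or matching lower bound was known for it. Force inference from Langevin data is treated in Ref. [10], and reconstruction of lattice potentials from random walks in Refs. [11,12].

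*Background—*We set the temperature and mobility to one. The state $x\in\mathbb R^d$, some of whose coordinates may be periodic, obeys

$$dx_t=-\nabla U(x_t,t)\,dt+\sqrt2\,dB_t,\qquad x_0\sim\pi_A,\quad 0\le t\le\tau .\tag{3}$$

Here $\pi_i=e^{F_i-U_i}$ for $i=A,B$, with $U_A=U(\cdot,0)$ and $U_B=U(\cdot,\tau)$. The work is $W=\int_0^\tau\partial_tU\,dt$. In an experiment $U=U_0(x)+V(x,t)$, where the applied potential $V$ is known and $U_0$ is not. The data are $N$ independent, continuously recorded trajectories, from which $W$ can be computed.

Let $\rho(x,t)$ be the density of $x_t$. Define the current velocity and a norm by

$$v=-\nabla U-\nabla\ln\rho,\qquad \|f\|^2=\Big\langle\int_0^\tau|f(x_t,t)|^2dt\Big\rangle ,$$

so that $\partial_t\rho=-\nabla\cdot(\rho v)$. The dissipated work splits into entropy production and a final lag:

$$W^{\rm diss}\equiv\langle W\rangle-\Delta F=\Sigma+\mathcal D,\qquad \Sigma=\|v\|^2,\quad \mathcal D=\mathcal D_{\rm KL}[\rho(\tau)\,\|\,\pi_B].\tag{4}$$

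As in Ref. [5], a relaxation stage at the end of the protocol makes $\mathcal D$ small.

We assume that potentials and fields are smooth in $x$ and piecewise smooth in $t$, that $\nabla U$ is Lipschitz in $x$, and that $\Sigma$ and $\mathcal D$ are finite. The Lipschitz constant appears in none of our upper bounds.

*Virtual escorting without the potential—*For a vector field $u(x,t)$, define

$$\sigma_u=2\int_0^\tau u\circ dx_t-\int_0^\tau|u|^2dt,\qquad \mathcal W_u=W-\sigma_u ,\tag{5}$$

where $\circ$ is the Stratonovich product. Neither quantity involves $U_0$. The functional $\sigma_u$ is the "simple dual" objective of Ref. [8], and its known mean gives

$$\langle\mathcal W_u\rangle-\Delta F=\mathcal D+\|u-v\|^2 .\tag{6}$$

If $u$ is a virtual escorting field of Ref. [5], the right side is exactly the sum of the Kullback–Leibler and Fisher terms found there. Thus $\mathcal W_u$ has the same mean as the virtually escorted work. Its fluctuations obey an inequality in place of Eq. (1).

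**Theorem 1.** *For every field $u$ and every $0<\lambda\le1$,*

$$\big\langle e^{-\lambda[W-(1-\lambda)\sigma_u]}\big\rangle\le e^{-\lambda\Delta F}.\tag{7}$$

The proof is in SI-A. Fix $u$ and $\lambda$ in advance, and apply Markov's inequality to the product of $N$ such factors. With probability at least $1-\alpha$,

$$\Delta F\le\overline W-(1-\lambda)\,\overline{\sigma_u}+\frac{\ln(1/\alpha)}{\lambda N},\tag{8}$$

where bars denote sample means. The system need not end in equilibrium. Moreover, $u$ may depend on and act on the observed coordinates alone. Equation (8) is therefore a valid confidence bound with any number of hidden coordinates, provided the work is measured.

To learn the escort, choose a prior $\Pi$ on a countable or finite-dimensional family of fields, and set

$$\Delta F^{\rm est}=-\frac4N\ln\int\Pi(du)\,\exp\Big(-\frac14\sum_{n=1}^N\mathcal W_u^{\,n}\Big).\tag{9}$$

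The trajectories are summed inside the exponential, and the exponential average runs over escorts. The same data serve for fitting and for estimation. The cost of the prior is

$$\mathcal C_N=-\frac4N\ln\int\Pi(du)\,e^{-N\|u-v\|^2/4}.\tag{10}$$

**Theorem 2.** *In every dimension, for every protocol, prior and $N\ge1$, we have $\Delta F^{\rm est}=\Delta F+G+\mathcal E$, where*

$$\langle G\rangle=0,\qquad\langle G^2\rangle=\frac{2\Sigma}{N},\qquad\langle|\mathcal E|\rangle\le\mathcal C_N+\mathcal D+\frac{10}{N}.\tag{11}$$

The proof is in SI-B. It needs no mixing, overlap or boundedness assumption.

Suppose that $v$ is one of $e^p$ candidate fields, for instance one for each candidate potential. The uniform prior gives $\mathcal C_N\le4p/N$, so

$$\big\langle|\Delta F^{\rm est}-\Delta F|\big\rangle\le\sqrt{\frac{2W^{\rm diss}}N}+\frac{4p+10}{N}+\mathcal D .\tag{12}$$

With $W^{\rm diss}=50$, $p=20$ and $N=400$, the right side is below $0.73+\mathcal D$.

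For a linear family $u_\theta=\sum_i\theta_iu_i$, with independent $\theta_i\sim\mathcal N(0,a^2)$, Eq. (9) is a Gaussian integral with a closed form. Writing $\mathsf G_{ij}=\langle\int u_i\cdot u_j\,dt\rangle$, we obtain

$$\mathcal C_N=\min_\theta\Big[\|u_\theta-v\|^2+\frac{2|\theta|^2}{Na^2}\Big]+\frac2N\ln\det\Big(1+\frac{Na^2}2\mathsf G\Big).$$

Each basis field thus costs $O(\ln N/N)$. Misfit adds its squared norm, and is not amplified by the dissipation.

*Harmonic model—*The first term of Eq. (12) cannot be improved. Take

$$U=\theta x+\tfrac\kappa2(x-\nu t)^2 ,$$

a trap dragged along an unknown slope $\theta\in\mathbb R$, and put $w=\nu^2\tau$. Then $\Delta F=\theta\nu\tau$, $W^{\rm diss}\le w$ and $\mathcal D\le w/(2\kappa\tau)$. The field $v=\nu(1-e^{-\kappa t})$ is the same for all $\theta$, so $p=0$.

With $y=x-\nu t$, Girsanov's formula shows that

$$-y_0-\frac12\int_0^\tau\big[dy+(\kappa y+\nu)\,dt\big]$$

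is sufficient for $\theta$. It is Gaussian with mean $\theta I$ and variance $I$, where $I=1/\kappa+\tau/2$. The $N$ trajectories are therefore equivalent to one observation of $\Delta F$ with Gaussian noise of variance

$$\frac{2w}{N}\cdot\frac1{1+2/(\kappa\tau)}.\tag{13}$$

That observation is minimax for every loss that increases with the absolute error [13]. For a stiff trap, Eq. (13) matches the variance in Eq. (11).

*Multiwell model—*The complexity term is also necessary, already for an ordinary pulling experiment with two fully observed coordinates.

**Theorem 3.** *Let $N,m\ge1$ be integers, $\delta>0$ and $w=m\ln2$. There are a moving harmonic trap and a finite set of potentials $U_0$ on a circle times a line, each with $W^{\rm diss}\le w+\delta$ and $\mathcal D\le\delta$, with the following property. Every estimator based on $N$ trajectories errs by at least $w/2-\delta$, with probability at least $2/5$, for one of these potentials. The example can be chosen to satisfy either of the following.*

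*(a) There are at most $e^p$ potentials, where $p=(N+m+3)w$.*

*(b) The Hessian bound, $\ln\tau$ and the logarithm of the circumference are all at most $C(m,\delta)\ln^{3/2}(2N)$.*

The construction is in SI-C. In case (a) with $N\ge m+3$, the error is at least $p/(4N)-\delta$.

Together with Eqs. (12) and (13), this settles the worst-case cost at fixed accuracy. Consider families with $W^{\rm diss}\le w$, with $\mathcal D\le1/50$, and with at most $e^p$ candidate fields, where $w\ge1$ and $p\ge4$. In two or more dimensions, the number of trajectories needed to reach accuracy $1/4$ with probability $2/3$ is, in the worst case,

$$N\asymp w+p .\tag{14}$$

*A single coordinate—*For $d=1$ we can dispense with the model. Suppose that the line splits into $k$ intervals, on each of which $V_B-V_A$ is monotone. Force ramps and displaced harmonic traps have $k=1$, and both examples of Ref. [5] have $k=2$. Between its endpoints the protocol is arbitrary.

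Let $g(x)=\mathbb P(x_0\le x)-\mathbb P(x_\tau\le x)$ be the net probability of crossing $x$. Let $\epsilon_B$ be the total variation distance between $\rho(\tau)$ and $\pi_B$. We measure the roughness of the landscape by

$$\Gamma=\int_{\{|g|\ge1/(2k)\}}|U_0''|\,dx .$$

**Theorem 4.** *For each $k$ and $\delta>0$ there is a constant $C$, and for each bin width $h>0$ an estimator using only $V$ and the trajectories, with the following property. If $h\le1/\max\pi_A$ and*

$$N\ge C\big[W^{\rm diss}+\ln^2(2+\tau W^{\rm diss}/h^2)\big],\tag{15}$$

*then, whatever $U_0$ and the protocol,*

$$\big\langle\min\{1,(\Delta F^{\rm est}-\Delta F)^2\}\big\rangle^{1/2}\le\sqrt{\frac{(2+\delta)k^2W^{\rm diss}+C}{N}}+C\epsilon_B+h\Gamma .\tag{16}$$

The bin width enters Eq. (15) only through a logarithm, so the term $h\Gamma$ is cheap to suppress. For $k=1$ the constant $2$ is sharp, by Eq. (13). Theorem 3(b) shows that no such result holds for two coordinates.

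The estimator averages the measured force in each bin over a fixed quota of occupation time, which makes its noise exactly Gaussian. The difficulty is to show that the quotas are filled. In SI-D we prove that low dissipation forces trajectories to linger in every bin that they cross. The argument uses the fact that two trajectories on a line cannot change order without meeting. SI-E completes the proof.

*Pure relaxation—*Let $U(x)$ now be any smooth static potential on the line, and fix $a<b<c$. Start $N$ trajectories at $a$ and stop each when it first reaches $c$, which we assume happens almost surely. Let $L(x)\,dx$ be the total time that they spend in $dx$. To estimate $\Delta U=U(b)-U(a)$, set

$$\Delta U^{\rm est}=\ln\frac{L(a)}{L(b)}-(N-1)\,\Omega,\qquad\Omega=\int_a^b\frac{dx}{L(x)} .\tag{17}$$

The first term is Boltzmann inversion, and the second corrects for the current. The irreversibility of the passage is measured by $\Sigma_{ab}=-\ln P_{\rm ret}$, where $P_{\rm ret}$ is the probability that a trajectory released at $b$ reaches $a$ before $c$.

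**Theorem 5.** *For every such potential and every $N\ge2$,*

$$\langle\Delta U^{\rm est}\rangle=\Delta U,\qquad{\rm Var}\,\Delta U^{\rm est}=\frac{2\Sigma_{ab}}{N-1},\qquad\langle\Omega\rangle=\frac{\Sigma_{ab}}{N-1}.\tag{18}$$

*No estimator that is unbiased for all such potentials has a smaller variance at any one of them. For $N\ge3$, the quantity $W_*=\Delta U^{\rm est}+\Omega$ satisfies $\langle e^{-W_*}\rangle=e^{-\Delta U}$.*

The proof is in SI-F. The last statement is an exact virtual work relation that does not use the potential. Its dissipation is $\Sigma_{ab}/(N-1)$. Seeing a single return from $b$ to $a$ would take about $e^{\Sigma_{ab}}$ attempts.

*Discussion—*For overdamped systems that end near equilibrium, the exponential cost of Eq. (1) is avoidable once trajectories are recorded. Dissipation costs linearly, and ignorance of the system adds a separate cost. That second cost nearly vanishes for one coordinate and is unavoidable for two. When coordinates are hidden, Eq. (8) remains valid, and the dissipation that the observed fields cannot capture enters Theorem 2 as misfit.

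Our results assume a known constant mobility and continuous, noiseless recording. We have not treated finite frame rates or detector noise. The term $p/N$ is shown to be optimal only for errors of order $k_BT$ or larger, and the constant $C$ in Theorem 4 has not been optimized.

## SI-A. Forward and backward noise, and derivation of Eq. (7)

The forward drift is $\nabla\ln\rho+v$. By the time-reversal theorem for diffusions with Lipschitz drift [14], the reversed path $\bar x_s=x_{\tau-s}$ satisfies

$$d\bar x_s=(\nabla\ln\rho-v)(\bar x_s,\tau-s)\,ds+\sqrt2\,d\bar B_s ,$$

where $\bar B$ is a Brownian motion in the reversed filtration. For a field $f$, define

$$M[f]=\int f(x_t,t)\cdot dB_t,\qquad\bar M[f]=\int f(\bar x_s,\tau-s)\cdot d\bar B_s,\qquad Q[f]=\int|f|^2dt .$$

The usual supermartingale bound, applied in each direction of time, gives

$$\big\langle e^{\sqrt2M[f]-Q[f]}\big\rangle\le1,\qquad\big\langle e^{\sqrt2\bar M[f]-Q[f]}\,\big|\,x_\tau\big\rangle\le1 .\tag{A1}$$

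A Stratonovich integral changes sign under reversal. Converting it to Itô form in the two directions, as in Ref. [15], we get

$$\int f\circ dx=\int\big[f\cdot v+(f\cdot\nabla\ln\rho+\nabla\cdot f)\big]dt+\sqrt2M[f],\tag{A2}$$

$$\int f\circ dx=\int\big[f\cdot v-(f\cdot\nabla\ln\rho+\nabla\cdot f)\big]dt-\sqrt2\bar M[f].\tag{A3}$$

Adding these with $f=u$ gives

$$\sigma_u=Q[v]-Q[u-v]+\sqrt2\big(M[u]-\bar M[u]\big).\tag{A4}$$

Next let $r=\ln[\rho(x_\tau,\tau)/\pi_B(x_\tau)]$, so that $\langle r\rangle=\mathcal D$ and $\langle e^{-r}\rangle=1$. The chain rule for $U+\ln\rho$, whose gradient is $-v$, yields

$$W-\Delta F=r+\int v\circ dx-\int\partial_t\ln\rho\,dt .$$

The continuity equation reads $-\partial_t\ln\rho=v\cdot\nabla\ln\rho+\nabla\cdot v$. Hence Eq. (A3) with $f=v$ gives the backward representation (compare Ref. [16])

$$W-\Delta F=r+Q[v]-\sqrt2\bar M[v].\tag{A5}$$

Averaging Eqs. (A4) and (A5) recovers Eqs. (4) and (6).

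Now put $f=v-(1-\lambda)u$. Equations (A4) and (A5) give the exact factorization

$$e^{-\lambda[W-(1-\lambda)\sigma_u-\Delta F]}=\Big(e^{-r+\sqrt2\bar M[f]-Q[f]}\Big)^{\lambda}\Big(e^{\sqrt2M[\lambda u]-Q[\lambda u]}\Big)^{1-\lambda}.$$

Each bracket has mean at most one, by Eq. (A1). Hölder's inequality proves Theorem 1. ∎

## SI-B. Error of the estimator in Eq. (9)

Subtracting Eq. (A4) from Eq. (A5), we have

$$\mathcal W_u=\Delta F+r-\sqrt2M[v]+R_u,\qquad R_u=Q[u-v]+\sqrt2\big(\bar M[u-v]-M[u-v]\big).$$

Only $R_u$ depends on the escort. Its mean is $\|u-v\|^2$ whenever this is finite. With $f=(u-v)/2$,

$$e^{-R_u/4}=\Big(e^{\sqrt2M[f]-Q[f]}\Big)^{1/2}\Big(e^{\sqrt2\bar M[-f]-Q[f]}\Big)^{1/2}.$$

By Cauchy–Schwarz and Eq. (A1),

$$\langle e^{-R_u/4}\rangle\le1\quad\text{for every }u.\tag{B1}$$

The remaining steps are the standard analysis of exponential weights [17]. Equation (9) becomes $\Delta F^{\rm est}=\Delta F+G+\overline r+\Xi$, where

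$$G=-\sqrt2\;\overline{M[v]},\qquad\Xi=-\frac4N\ln\int\Pi(du)\,e^{-\frac14\sum_nR_u^n},$$

and the long bars are sample means. The Itô isometry gives $\langle G\rangle=0$ and $\langle G^2\rangle=2\Sigma/N$.

Independence and Eq. (B1) give $\langle e^{-N\Xi/4}\rangle\le1$. Hence $\mathbb P(\Xi<-4y/N)\le e^{-y}$ for $y>0$, and the negative part of $\Xi$ has mean at most $4/N$.

We may assume $\mathcal C_N<\infty$. Let $\Pi'(du)\propto e^{-N\|u-v\|^2/4}\,\Pi(du)$. Jensen's inequality gives

$$\Xi\le\int\Pi'(du)\,\overline{R_u}+\frac4N\mathcal D_{\rm KL}[\Pi'\|\Pi],$$

and the right side has mean $\mathcal C_N$. Therefore $\langle|\Xi|\rangle\le\mathcal C_N+8/N$.

In the same way, $\langle e^{-N\overline r}\rangle=1$ gives $\langle|\overline r|\rangle\le\mathcal D+2/N$. Setting $\mathcal E=\overline r+\Xi$ proves Theorem 2. ∎

## SI-C. Construction of the multiwell model

Let $x_1$ lie on a circle of length $2\pi n_w$. "Well $i$" is the set $|x_1-2\pi i|<2$. For a set $S$ containing a fraction $2^{-m}$ of the $n_w$ wells, define

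$$U_0^S=R(1-\cos x_1)+R\,\beta_S(x_1)\,\phi(x_2),\qquad V=\tfrac12(x_2-z_t)^2,\qquad z_t=\min\{t/R^2,\,3R\}.$$

The cutoffs $\beta_S$ and $\phi$ are smooth, take values in $[0,1]$, and have uniformly bounded derivatives. We take $\beta_S=0$ on the wells of $S$ and $\beta_S=1$ on the other wells. We take $\phi=1$ for $x_2\le R$ and $\phi=0$ for $x_2\ge R+1$. The *reference* potential has $\beta=0$.

The trap stops at $t_1=3R^3$, and the process ends at $\tau=e^{R^{3/2}}$. We set $R=C_1\ln(2n_wN)$, with $C_1$ large in terms of $m$ and $\delta$. Below, implied constants depend only on $m$.

**Free energies.** The reference system has $\Delta F=0$. In system $S$, up to relative errors $O(e^{-cR})$, state $A$ occupies only the wells of $S$, while state $B$ is unchanged. Thus $\Delta F=-w+O(e^{-cR})$.

**Path laws.** Let $P'_S$ be the reference law conditioned to start in a well of $S$. In the reference system the coordinates are independent. The process $x_1$ is stationary. The difference $x_2-z_t$ is a stationary Ornstein–Uhlenbeck process minus a deterministic lag of at most $R^{-2}$.

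For a stationary diffusion with generator $\mathcal L$ and a smooth $0\le f\le1$, Itô's formula bounds the probability of reaching $\{f=1\}$ by time $t$ by $\langle f\rangle+t\langle|\mathcal Lf|\rangle$. Apply this to cutoffs at the edges of the wells and at Ornstein–Uhlenbeck amplitude $R$. Except with probability $O(e^{-cR})$, $x_1$ stays in its well until $t_1$, and $x_2>R+1$ throughout $[t_1,\tau]$.

Along such a path, started in a well of $S$, the drifts of the two systems coincide. Their initial laws differ by $O(e^{-cR})$. Driving both with the same noise shows that the law of system $S$ is within $O(e^{-cR})$ of $P'_S$ in total variation.

**Dissipation.** The work $W=-\int\dot z\,(x_2-z)\,dt$ depends only on $x_2$. Its mean is at most $3/R$, both in the reference system and under $P'_S$. Under all these laws $\langle W^2\rangle=O(R^4)$, because the perturbing force is $O(R)$. Hence $W^{\rm diss}\le w+\delta$ for every system.

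By Eq. (4) on $[0,t_1]$, the relative entropy of $\rho(t_1)$ to $\pi_B$ is at most $W^{\rm diss}$. The potential $U_B$ differs from that of a uniform-times-Gaussian law by a function of oscillation at most $3R$. By the Holley–Stroock lemma [18], relative entropy then decays at a rate of at least $c\,n_w^{-2}e^{-3R}$. So $\mathcal D\le\delta$.

**Indistinguishability.** Under $P'_S$ one draws a uniform well of $S$ and then applies a rule that does not depend on $S$. Up to $O(e^{-cR})$, the reference law is the same with all wells allowed. It suffices to compare the $N$ initial well labels.

For (a), label the wells by $\mathbb F_2^{\,N+m+3}$ and let $S$ be a uniformly random subspace of codimension $m$. There are at most $2^{m(N+m+3)}=e^p$ potentials, counting the reference. Under either hypothesis the labels are linearly independent with probability at least $7/8$. By symmetry, they are then uniform over all independent $N$-tuples.

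For (b), take $n_w=2^{m+2}N^2$ and let $S$ be a uniformly random subset of size $4N^2$. Under either hypothesis the labels are distinct with probability at least $7/8$, and are then uniform over distinct tuples. Here $R=O(\ln 2N)$, which gives the stated size bounds.

In both cases the two laws of the data differ by at most $1/8+O(Ne^{-cR})<1/5$ in total variation. Any test therefore fails with probability at least $2/5$ under one of them. An estimate of $\Delta F$ with error below $w/2-\delta$ would give a correct test. This proves Theorem 3. ∎

## SI-D. Occupation times in one dimension

Let $J$ be an interval of width $h$. Let $\phi$ equal $0$ to the left of $J$ and $1$ to its right, and be linear on $J$. Put

$$P(t)=\mathbb P(x_t\in J),\qquad G(t)=\langle\phi(x_t)\rangle,\qquad\Sigma_J=\int_0^\tau\!\!\int_J\rho v^2\,dx\,dt .$$

**Lemma 1.** *For $s<t$,*

$$\mathbb P(x_s\in J,\,x_t\in J)\,[G(t)-G(s)]\le P(s)P(t).$$

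*Proof.* Call the probability on the left $a$. Let $b$ be the probability that $x_s$ is left of $J$ and $x_t$ is right of $J$.

We use the path exchange of Karlin and McGregor [19]. If two independent trajectories realize these two events, they meet between $s$ and $t$. Exchanging them after their first meeting in $[s,t]$ preserves their joint law, by the strong Markov property. After the exchange, one is in $J$ at time $s$ but not at $t$, and the other is in $J$ at $t$ but not at $s$. Hence

$$ab\le[P(s)-a][P(t)-a].$$

Also $G(t)-G(s)\le b+P(s)+P(t)-a$. Multiplying this by $a$ and using the previous bound proves the lemma. ∎

**Lemma 2.** *Suppose that $g\ge\gamma>0$ on $J$. Let $\mu=\gamma^2h^2/\Sigma_J$ and $0<\eta<1/6$. Then $\mu\le\tau$, and the time spent in $J$ is at least a random variable $Y\ge0$ with*

$$\langle Y\rangle\ge(1-3\eta)\mu,\qquad\langle Y^2\rangle\le\frac4{\gamma\eta}\Big(1+\ln\frac\tau\mu\Big)\langle Y\rangle^2 .$$

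*Proof.* The continuity equation gives $\dot G=h^{-1}\int_J\rho v\,dx$. By Cauchy–Schwarz, $\int\dot G^2/P\,dt\le\Sigma_J/h^2$. Moreover $G(\tau)-G(0)=h^{-1}\int_Jg\ge\gamma$. Define

$$H(t)=\min\Big\{\max_{s\le t}G(s),\;G(0)+\gamma\Big\},\qquad\omega=\dot H/\gamma .$$

Then $\omega$ is a probability density on $[0,\tau]$, under which $H/\gamma$ is uniform on an interval of length one. At almost every time with $\omega>0$, we have $H=G$ and $\dot H=\dot G$. Hence

$$\int\omega^2/P\,dt\le1/\mu .$$

Cauchy–Schwarz now gives $\mu\le\int P\,dt\le\tau$.

Let $E=\{t:\omega\ge\eta/\tau,\ H=G\}$, so that $\int_E\omega\ge1-\eta$. Set

$$\chi=\mathbf 1_E\min\Big\{1,\frac{\mu\,\omega}{\eta P}\Big\},\qquad Y=\int_0^\tau\chi(t)\,\mathbf 1\{x_t\in J\}\,dt .$$

By Cauchy–Schwarz once more,

$$\langle Y\rangle\ge\int_E\frac{\omega\,dt}{\omega/P+\eta/\mu}\ge\frac{(1-\eta)^2}{1/\mu+\eta/\mu}\ge(1-3\eta)\mu .$$

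For the second moment, write

$$\langle Y^2\rangle=\iint\chi(s)\chi(t)\,\mathbb P(x_s\in J,x_t\in J)\,ds\,dt .$$

Fix $s\in E$ and let $\Delta(t)=|H(t)-H(s)|/\gamma\le1$. We split the $t$ integral in two.

The times $t\in E$ with $\Delta\le\mu/\tau$ have $\omega$-measure at most $2\mu/\tau$. Their Lebesgue measure is therefore at most $2\mu/\eta$, and they contribute at most $(2\mu/\eta)\,\chi(s)P(s)$.

For the other times we use Lemma 1 and $\chi P\le\mu\omega/\eta$. They contribute at most

$$\chi(s)P(s)\,\frac{\mu}{\gamma\eta}\int_{\Delta>\mu/\tau}\frac{\omega\,dt}{\Delta}\le\chi(s)P(s)\,\frac{2\mu}{\gamma\eta}\ln\frac\tau\mu .$$

Integrating over $s$, and using $\gamma\le1$ and $\mu\le2\langle Y\rangle$, completes the proof. ∎

## SI-E. The estimator for a single coordinate

Fix $\eta\le1/20$, small in terms of $\delta$. Constants $C$ depend only on $\delta$ and $k$. We may assume $\epsilon_B\le\eta/(2k)$, since otherwise Eq. (16) is trivial. Write $\Lambda=\ln(2+\tau W^{\rm diss}/h^2)$.

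Split the data into two pilot samples of size $n_0=\lfloor\eta N\rfloor$ and a main sample of size $n=N-2n_0$. Whenever a step below is undefined, the estimator returns zero. Events of probability at most $C/N$ may be discarded, because the loss in Eq. (16) is bounded.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [20]. It states that an empirical distribution function of $n$ samples deviates from the true one by more than $y$ with probability at most $2e^{-2ny^2}$. Thus the first pilot gives an empirical version $\hat g$ of $g$ with $\sup|\hat g-g|\le\eta/k$, except with probability $C/N$.

### 1. Overlapping states

Suppose that $\sup|\hat g|<(1-3\eta)/k$. The distribution functions of $\pi_A$ and $\pi_B$ then differ by at most $(1-\eta)/k$. The indicator of $\{\pi_A>\pi_B\}$ changes value at most $k$ times. Hence $\int\min(\pi_A,\pi_B)\ge\eta$.

In this case we use Bennett's estimator [21]. With $f(y)=1/(1+e^y)$ and $\Delta V=V_B-V_A$, let

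$$\psi(y)=\langle f(\Delta V-y)\rangle_{\pi_A}-\langle1-f(\Delta V-y)\rangle_{\pi_B}.$$

The estimate is the root of the empirical version of $\psi$, formed from the initial and final points of the main sample.

The function $\psi$ is increasing, and satisfies $\psi(\Delta F)=0$ and $|\psi''|\le\psi'$. Also

$$\psi'(\Delta F)=\int\frac{\pi_A\pi_B}{\pi_A+\pi_B}\ge\frac\eta2 .$$

So $\min\{1,|y-\Delta F|\}\le(2e/\eta)|\psi(y)|$ for all $y$. Since $f$ is monotone, DKW bounds the uniform error of the empirical $\psi$ by $\epsilon_B+C/\sqrt N$ in root mean square. Equation (16) follows.

### 2. Separated states: choice of bins

Otherwise, after a reflection if needed, there is a point $x_*$ with $\hat g(x_*)\ge(1-3\eta)/k$. Let $I=[a,b]$ be the closure of the maximal interval around $x_*$ on which $\hat g\ge(1-6\eta)/k$. By continuity of $g$,

$$g\ge\gamma\equiv\frac{1-7\eta}k\ \text{ on }I,\qquad g(x_*)-\max\{g(a),g(b)\}\ge\frac\eta k .$$

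The second inequality shows that both $\pi_A$ and $\rho(\tau)$ give $I$ probability at least $\eta/k$. In particular $|I|\ge\eta h/k$. In the other direction,

$$\gamma|I|\le\iint\rho|v|\,dx\,dt\le\sqrt{\tau\Sigma}.$$

Divide $I$ into $K=\lceil|I|/h\rceil$ equal bins $J_i$. Their width $h_*$ lies in $[\eta h/k,h]$, and $\ln K\le C\Lambda$. We condition on the first pilot from here on.

Lemma 2 supplies variables $Y_i$ with

$$\langle Y_i\rangle\ge(1-3\eta)\frac{\gamma^2h_*^2}{\Sigma_{J_i}},\qquad\langle Y_i^2\rangle\le\Lambda'\langle Y_i\rangle^2,\qquad\Lambda'=C\Lambda .$$

### 3. Quotas

For any survival function $S$, and its empirical version $\hat S$ from $n'$ samples,

$$\mathbb P\Big(\sup_y\Big|\sqrt{\hat S(y)}-\sqrt{S(y)}\Big|>\beta\Big)\le2n'e^{-n'\beta^2}.\tag{E1}$$

To see this, reduce to uniform variables. By monotonicity, a violation forces a binomial deviation to level $j/n'$ at one of the points $(\sqrt{j/n'}\pm\beta)^2$, and at most $2n'$ of these are relevant. Each has probability at most $e^{-n'\beta^2}$. This is Chernoff's bound, since the relative entropy of two Bernoulli laws with means $s,s'$ is at least $(\sqrt s-\sqrt{s'})^2$.

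Let $S_i$ be the survival function of the time that one trajectory spends in $J_i$. Let $\hat S_i$ be its empirical version from the second pilot. Define

$$\beta^2=\frac{\ln(KN^2)}{n_0},\qquad q_i=n\int_0^\infty\Big(\sqrt{\hat S_i(y)}-2\beta\Big)_+^2dy .$$

Except with probability $4/N$, the deviation in Eq. (E1) is at most $\beta$ for every bin, in both the second pilot and the main sample. This has two consequences.

First, the main sample spends a total time of at least $q_i$ in $J_i$. Indeed, this total is $n$ times the integral of its empirical survival function, which is at least $(\sqrt{\hat S_i}-2\beta)_+^2$.

Second, the quotas are large. Let $S_Y\le S_i$ be the survival function of $Y_i$, and let $y_0=\Lambda'\langle Y_i\rangle/\eta$. Then

$$\frac{q_i}n\ge\int_0^{y_0}\big(S_Y-6\beta\sqrt{S_Y}\big)dy\ge\langle Y_i\rangle-\frac{\langle Y_i^2\rangle}{y_0}-6\beta\sqrt{y_0\langle Y_i\rangle}\ge(1-2\eta)\langle Y_i\rangle .$$

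The last step holds because Eq. (15) makes $\beta^2\Lambda'\le\eta^3/36$. Summing over bins gives

$$s^2\equiv\sum_i\frac{2h_*^2}{q_i}\le\frac{2\Sigma}{(1-5\eta)\gamma^2n}.\tag{E2}$$

### 4. The landscape

Condition also on the second pilot, and concatenate the main trajectories in time. Let $H_i(t)$ indicate that the current position lies in $J_i$ and that less than $q_i$ time has so far been spent there. Define the Itô integrals

$$\hat f_i=-\frac1{q_i}\int H_i\,\big(dx+\partial_xV\,dt\big),$$

omitting the jumps between trajectories. Stopping at a prescribed amount of information is a classical device of sequential estimation [22].

The martingales $\int H_i\,dB$ are orthogonal, and their quadratic variations are at most $q_i$. Extend them by independent Brownian motions until these variations equal $q_i$, and call the final values $\xi_i$. The bounded complex exponential martingale then gives

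$$\big\langle e^{\mathrm i\sum_jy_j\xi_j}\big\rangle=e^{-\frac12\sum_jy_j^2q_j}.$$

So the $\xi_i$ are independent centered Gaussians with variances $q_i$.

When all quotas are filled, $\hat f_i$ equals a time average of $U_0'$ over points of $J_i$, minus $\sqrt2\,\xi_i/q_i$. Let $\hat U_0$ be continuous on $I$ with slope $\hat f_i$ on $J_i$. Then

$$\hat U_0=U_0+\text{const}+\zeta+e .$$

Here $\zeta$ is piecewise linear with $\zeta(a)=0$, and has independent centered Gaussian increments of total variance $s^2$. The remainder has oscillation at most $h_*\int_I|U_0''|\le h\Gamma$, since $\gamma\ge1/(2k)$.

### 5. The free energy difference

Let $\hat p_A$ and $\hat p_B$ be the fractions of main trajectories that start and end in $I$. We set

$$\Delta F^{\rm est}=\ln\frac{\int_Ie^{-\hat U_0-V_A}dx}{\int_Ie^{-\hat U_0-V_B}dx}+\ln\frac{\hat p_B}{\hat p_A}.$$

Its error is

$$\Psi(\zeta+e)+\ln\frac{\hat p_B}{\pi_B(I)}-\ln\frac{\hat p_A}{\pi_A(I)},\qquad\Psi(f)=\ln\frac{\int_I\pi_Ae^{-f}}{\pi_A(I)}-\ln\frac{\int_I\pi_Be^{-f}}{\pi_B(I)} .$$

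Adding a function to $f$ changes $\Psi$ by at most the oscillation of that function. Thus $e$ contributes at most $h\Gamma$. For the same reason, $\Psi(\zeta)$ is 1-Lipschitz in each increment of $\zeta$, and the Gaussian Poincaré inequality gives ${\rm Var}\,\Psi(\zeta)\le s^2$.

By Jensen's inequality, each logarithm in $\Psi(\zeta)$ has mean in $[0,s^2/2]$. Therefore

$$\langle\Psi(\zeta)^2\rangle\le s^2+s^4/4\le(1+\eta)s^2 ,$$

where we used Eqs. (15) and (E2). For small $\eta$, the right side is at most $(2+\delta/2)k^2W^{\rm diss}/N$.

Finally, $\min\{1,|\ln y|\}\le2|y-1|$, and both $\pi_A(I)$ and $\pi_B(I)$ are at least $\eta/(2k)$. So the two fractions contribute at most $C/\sqrt N+C\epsilon_B$ in truncated root mean square. Minkowski's inequality, with the cross term absorbed into $\delta$ and $C$, proves Theorem 4. ∎

## SI-F. Exact results for pure relaxation

Let $s(x)=\int_x^ce^{U(y)}dy$. Then $s(x_t)$ is a local martingale with quadratic variation $2e^{2U}dt$. It is thus a time-changed Brownian motion, started at $s(a)$ and stopped at $0$. In particular $P_{\rm ret}=s(b)/s(a)$.

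The first Ray–Knight theorem [23] states that the total local time of this Brownian motion, as a function of the level $y\in[0,s(a)]$, is a squared Bessel process of dimension $2$ started at zero. The sum $X$ over $N$ trajectories is squared Bessel of dimension $2N$:

$$dX=2N\,dy+2\sqrt X\,d\beta_y ,$$

where $\beta$ is a Brownian motion in $y$. The occupation formula gives

$$X(s(x))=2e^{U(x)}L(x),\qquad\Omega=\int_{s(b)}^{s(a)}\frac{2\,dy}{X(y)} .$$

**Mean and variance.** By Itô's formula, $d\ln X=(2N-2)\,dy/X+2\,d\beta/\sqrt X$. Integrating from $s(b)$ to $s(a)$ gives

$$\Delta U^{\rm est}=\Delta U+M,\qquad M=\int_{s(b)}^{s(a)}\frac{2\,d\beta}{\sqrt X},$$

where $M$ has quadratic variation $2\Omega$. The ratio $X(y)/y$ is chi-squared with $2N$ degrees of freedom, so $\langle1/X(y)\rangle=1/[2(N-1)y]$. Hence $\langle\Omega\rangle=\Sigma_{ab}/(N-1)$. This is finite for $N\ge2$, so $M$ is a square-integrable martingale, and Eq. (18) follows.

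**Work relation.** We have $e^{-(W_*-\Delta U)}=e^{-M-\Omega}$. This is the Girsanov factor that lowers the dimension of $X$ from $2N$ to $2N-4$. For $N\ge3$ the new dimension is at least $2$, so the tilted process neither reaches zero nor explodes. The factor is therefore a true martingale, with mean one.

**Optimality.** Let $\varphi\ge0$ be smooth with compact support in $(-\infty,c)$. For a trajectory started at $x$ and stopped at $c$, put

$$\psi(x)=\Big\langle\exp\Big(-\int\varphi(x_t)\,dt\Big)\Big\rangle .$$

This function is positive and smooth, and is constant to the left of the support of $\varphi$. Hence $U-2\ln\psi$, extended smoothly beyond $c$, is an admissible potential. By Doob's transform, the law of $N$ trajectories in this potential has density $\psi(a)^{-N}e^{-\int\varphi L}$ relative to the law in $U$.

Let $Z$ be any estimator that is unbiased for all admissible potentials. Both $Z$ and $\Delta U^{\rm est}$ are unbiased in the transformed potential, so

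$$\big\langle(Z-\Delta U^{\rm est})\,e^{-\int\varphi L}\big\rangle=0\quad\text{for every }\varphi .$$

These exponentials are bounded, are closed under multiplication, and generate the $\sigma$-field of $L$. By the monotone class theorem, $\langle Z\,|\,L\rangle=\Delta U^{\rm est}$. Consequently ${\rm Var}\,Z\ge{\rm Var}\,\Delta U^{\rm est}$, which completes the proof of Theorem 5. ∎
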